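# Infinitely divisible approximation of the Poisson mixture of the Riesz distribution with unequal intensities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixture of the Riesz distribution on $(r,r)$ symmetric matrices by a multivariate Poisson distribution with intensities $\lambda_1,\dots,\lambda_r$ is compound Poisson when $r=1$. For $r\ge2$, we estimate its total variation distance to the class of all infinitely divisible distributions. Suppose that all $\lambda_j\geq1$ and that $\lambda_2/\lambda_1$ is bounded. Then this distance lies between constant multiples of $\min(1,\tau)$ and $\tau\log^{3/2}(2r)$, where
$$\tau=r\max_{d}\Big(d\sum_{j=d}^{r+1-d}\lambda_j^{-2}\Big)^{1/2}.$$
We remove the logarithm for several families of intensities. In these families, the threshold for asymptotic infinite divisibility takes every order between $r$ and $r^2$.

*Keywords:* Riesz distribution, Poisson mixture, infinite divisibility, Lévy measure, total variation distance.

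## 1 Introduction

For a probability distribution $\mu$ on a Euclidean space, set
$$\mathcal D(\mu)=\inf\{\mathrm{TV}(\mu,Q);\ Q\text{ infinitely divisible}\},$$
where $\mathrm{TV}(\mu,Q)=\sup_A|\mu(A)-Q(A)|$. The study of such distances for sums of independent variables goes back to Kolmogorov (see Arak and Zaitsev [1]). In general $\mathcal D(\mu^{*n})$ does not tend to zero (see Zaitsev [16]). However, if the exponent $n$ is replaced by a Poisson variable, the result is compound Poisson and its distance is zero.

Hassairi and Louati [7] carried this randomization over to symmetric matrices. The Riesz distributions $R(s,I_r)$ (see Hassairi and Lajmi [6]) are additive under convolution in a vector parameter $s$. With $\rho=(0,\frac12,\dots,\frac{r-1}2)$, they mix $R(k+\rho,I_r)$ over independent Poisson variables $k_j$ with intensities $\lambda_j$. They obtain the Laplace transform of the mixture $\mu_\lambda$ and the variance function of its exponential family. For $r=1$, $\mu_\lambda$ is the compound Poisson–gamma distribution. We ask how closely $\mu_\lambda$ can be imitated, for $r\geq2$, by a compound Poisson distribution or by any other infinitely divisible one.

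The closest earlier results concern the Wishart distribution, which has a single shape parameter $p$. It is not infinitely divisible (see Lévy [10], Mayerhofer [11], and Gindikin's theorem in Faraut and Korányi [5]), but this fact gives no rate. It is asymptotically Gaussian in total variation exactly when $p\gg r^3$ (see Jiang and Li [8], Bubeck *et al.* [3], and Meyer [12] for a non-asymptotic bound). Chételat and Wells [4] give non-Gaussian approximations for smaller $p$. Brennan, Bresler and Huang [2] find the Gaussian threshold for large families of subsets of the entries; it is $r^2$ for an off-diagonal block of side $r/2$. The approximation results in these works compare the Wishart distribution with a prescribed one. A lower bound for $\mathcal D$ must instead exclude every Lévy measure.

We determine $\mathcal D(\mu_\lambda)$ up to a factor $\log^{3/2}(2r)$, for every $r\geq 2$ and all intensities $\lambda_j\geq1$ with $\lambda_2/\lambda_1$ bounded. The answer depends on the positions of the intensities as well as on their sizes. For example, let one intensity other than the first equal $p$, and let all the others equal $rp$. Then $\mathcal D(\mu_\lambda)\to0$ exactly when $p\gg r$ if that intensity is the last one, and exactly when $p\gg r^{3/2}$ if it is the middle one. We do not determine the best power of the logarithm for general $\lambda$.

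The lower bound uses a weighted form of the triangle statistic of [3], and the conditionally Gaussian structure of off-diagonal blocks, which is also used in [2]. An infinitely divisible distribution can reproduce the triangle correlations only if two blocks jump together. This makes the norms of the two blocks correlated, while under $\mu_\lambda$ they are almost uncorrelated. The upper bound combines an explicit Lévy measure with the classical methods of interpolation and Gaussian integration by parts.

## 2 Infinitely divisible distributions and the Riesz mixture

### 2.1 General facts

We write $\|\cdot\|$ for the Euclidean (Hilbert–Schmidt) norm of vectors, matrices and tensors, and $\|\cdot\|_n$ for the $L^n$ norm of a random variable. Constants $c,C$ are absolute unless otherwise stated. For a random vector $Z$, let $Z^{[n]}$ be the sum of $n$ independent copies of $Z$, divided by $\sqrt n$. Affine maps do not increase $\mathcal D$.

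Let $(Z,V)$ be infinitely divisible and have the same distribution as $(-Z,V)$. Its Lévy triplet has the same invariance, so the Lévy–Itô decomposition (see Sato [15]) gives
$$Z=N+\sum_l\varepsilon_ly_l .$$
Here $(y_l)$ is a Poisson process whose intensity is the Lévy measure $\Pi$ of $Z$, $N$ is centered Gaussian with some covariance $\Sigma$, and the $\varepsilon_l$ are uniform signs. The signs, $N$ and $\mathcal J=\sigma(V,(y_l))$ are independent. Given $\mathcal J$, the covariance of $Z$ is $\widehat\Gamma=\Sigma+\sum_l y_l\otimes y_l$, and for symmetric $A$,
$$\operatorname{Var}(\langle Z,AZ\rangle\mid\mathcal J)=2\operatorname{tr}(A\widehat\Gamma A\widehat\Gamma)-2\sum_l\langle y_l,Ay_l\rangle^2. \tag{1}$$
If the jumps are bounded and $\Gamma$ is the covariance of $Z$, then
$$\mathbb E\|\widehat\Gamma-\Gamma\|^2=\int\|z\|^4\,\Pi(dz),\qquad \operatorname{Var}\|Z\|^2=2\|\Gamma\|^2+\int\|z\|^4\,\Pi(dz). \tag{2}$$

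We also use three facts whose constants do not depend on the dimension (see O'Donnell [14], Chapters 9 and 11, and Nualart [13], Chapter 1). Let $G$ be a standard Gaussian vector.

**(H)** A real or vector-valued polynomial $f$ of degree $k$ in independent signs and Gaussian variables satisfies $\|f\|_n\le(n-1)^{k/2}\|f\|_2$ for $n\geq2$. Hence its $L^n$ norms are equivalent, and $\mathbb P(|f|\ge\|f\|_2/2)\ge c_k$ by the Paley–Zygmund inequality. For polynomials in $G$, we also have $\|\nabla f\|_2\le\sqrt k\,\|f\|_2$.

**(D)** The Gaussian divergence $\partial^*w=\langle w,G\rangle-\operatorname{div}w$ is the adjoint of $\nabla$. It is bounded from the Gaussian Sobolev space $W^{k+1,2}$ to $W^{k,2}$, for $k=0,1$.

**(S)** If $|\phi|\le1$, then $\psi(x)=\mathbb E\phi(x+G)$ is entire, and $|\langle\nabla^n\psi(x),A\rangle|\le\sqrt{n!}\,\|A\|$ for every tensor $A$ of order $n$.

### 2.2 The mixture and its cumulants

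By the Bartlett decomposition of the Riesz distribution, $\mu_\lambda$ is the distribution of $X=TT^*$, where $T$ is lower triangular with independent entries. The entries below the diagonal are $N(0,\frac12)$, and $T_{jj}^2$ is gamma with Poisson$(\lambda_j)$ shape $k_j$. When $k_j=0$ we have $T_{jj}=0$, by continuity in the shape parameter.

Let $\theta_{[i]}$ be the submatrix of $\theta$ indexed by $\{i,\dots,r\}$. Theorem 3.3 of [7] can be written
$$\log\mathbb Ee^{\operatorname{tr}(\theta X)}=\sum_{i=1}^r\big(\rho_i\log\sigma_i+\lambda_i(\sigma_i-1)\big),\qquad \sigma_i=\big((I-\theta_{[i]})^{-1}\big)_{ii}. \tag{3}$$
We assume from now on that all $\lambda_i\ge1$, and we set
$$v_i=\lambda_i+\rho_i=\mathbb EX_{ii},\qquad Y_{ij}=\frac{X_{ij}-\mathbb EX_{ij}}{\sqrt{v_{\min(i,j)}}},\qquad H_{ij}=\frac{Y_{ij}}{\sqrt{v_{\max(i,j)}}}.$$
We regard a pair $e=ij$ as an edge, loops being allowed.

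**Proposition 2.1.**

*i) For $n\ge2$, the joint cumulant of $Y_{e_1},\dots,Y_{e_n}$ vanishes unless the edges can be arranged in a closed walk. In that case, remove two edges containing the least vertex. The cumulant is bounded in modulus by $C_n\prod v_{\min e}^{-1/2}$, where the product is over the other $n-2$ edges. In particular, distinct entries are uncorrelated and $\|Y_e\|_n\le C_n$.*

*ii) For $i<j\le k$, we have $\mathbb E\,Y_{ij}Y_{ik}Y_{jk}=(1+\mathbf 1_{j=k})/(4\sqrt{v_j})$.*

*iii) The $Y_{ii}$ are independent. Given the first $n$ rows of $T$, the vectors $(Y_{ik})_{i\le n}$, $k>n$, are independent centered Gaussian with covariance $\frac12(I+(H_{ii'})_{i,i'\le n})$. The distribution of $X$ is invariant under conjugation by diagonal sign matrices.*

**Proof.** The series $\sigma_i-1$ is the sum, over closed walks from $i$ which use only vertices $\ge i$, of the products of the corresponding entries of $\theta$. Concatenations of such walks are again such walks, so only these monomials occur in $\log\sigma_i$. By (3), a cumulant of entries of $X$ therefore vanishes or is $O(v_i)$, where $i$ is the least vertex. Normalization gives i).

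The coefficient of $\theta_{ij}\theta_{ik}\theta_{jk}$ in (3) is $2v_i$ for $j<k$, and $v_i$ for $j=k$. Each off-diagonal $\theta_{ij}$ multiplies $2X_{ij}$, which gives ii). Part iii) follows from $X=TT^*$. $\square$

These properties pass to principal submatrices of $X$, with the corresponding $v_i$.

## 3 The distance from the mixture to the infinitely divisible distributions

Define
$$\tau(\lambda)=r\max_{1\le d\le(r+1)/2}\Big(d\sum_{j=d}^{r+1-d}\lambda_j^{-2}\Big)^{1/2}.$$
The *depth* of an index $j$ is $d_j=\min(j,r+1-j)$. We divide each of the halves $\{j\le r/2\}$ and $\{j>r/2\}$ into *zones* $\{2^l\le d_j<2^{l+1}\}$. Let $\pi_j$ be the rank of $\lambda_j$ in its zone, in increasing order, with ties broken arbitrarily. Put
$$\bar\tau(\lambda)=r\sum_{j=1}^r\sqrt{\frac{d_j}{\pi_j}}\ \frac1{\lambda_j}.$$
By the Cauchy–Schwarz inequality, each zone contributes at most $C\tau(\lambda)\sqrt{\log 2r}$. Hence
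$$\bar\tau(\lambda)\le C\,\tau(\lambda)\log^{3/2}(2r).$$

**Theorem 3.1.** *Let $r\ge2$ and $\lambda\in[1,\infty)^r$.*

*i) If $\lambda_2\le K\lambda_1$, then $\mathcal D(\mu_\lambda)\ge c_K\min(1,\tau(\lambda))$, where $c_K>0$ depends only on $K$.*

*ii) In all cases, $\mathcal D(\mu_\lambda)\le C\bar\tau(\lambda)$.*

Some condition on $\lambda_1$ is needed in i). For $r=2$, the pair $(X_{11},X_{12})$ is compound Poisson by (3). If $\lambda_1$ is fixed and $\lambda_2\to\infty$, then $X_{22}$ becomes independent of this pair in total variation, so that $\mathcal D(\mu_\lambda)\to0$.

**Corollary 3.2.** *Let $r\geq 2$ and $p\ge1$, and let $\asymp$ denote equality up to constant factors.*

*i) If all $\lambda_j\geq1$ and $\lambda_2\le K\lambda_1$, then $\mathcal D(\mu_\lambda)\asymp1/\min_j\lambda_j$, with constants depending on $r$ and $K$.*

*ii) Let $S\not\ni1$ consist of $n\geq 1$ indices of a zone $\{d\le d_j<2d\}$. If $\lambda_j=p$ on $S$ and $\lambda_j=rp$ elsewhere, then*
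$$\mathcal D(\mu_\lambda)\asymp\min\big(1,\ r\sqrt{dn}/p\big).$$

*iii) Let $\alpha\ge0$, $\alpha\ne1$. If $\lambda_j=pj^\alpha$ for all $j$, or $\lambda_j=p(r+1-j)^\alpha$ for all $j$, then*
$$\mathcal D(\mu_\lambda)\asymp\min\big(1,\ r^{\max(2-\alpha,1)}/p\big),$$
*with constants depending on $\alpha$.*

**Proof.** Part i) is immediate. In ii), $\tau\ge r\sqrt{dn}/p$. The indices of $S$ have ranks $1,\dots,n$ and contribute at most $Cr\sqrt{dn}/p$ to $\bar\tau$, while the others contribute at most $Cr/p$. In iii), a zone at depth $d$ contributes at most $Crd^{1-\alpha}/p$ to $\bar\tau$. The matching bound on $\tau$ comes from $d=1$ or $d=\lceil r/4\rceil$. $\square$

### 3.1 The lower bound

For $z=(z_1,z_2)$ in a product of two Euclidean spaces, put $a(z)=(\|z_1\|^2,\|z_2\|^2)$. A *test function* is a smooth function $\Phi$ on $\mathbb R^2$, bounded together with each of its derivatives, which vanishes at $0$ and is constant on some half-plane $x_1+x_2\ge A$. Given $\Phi$ and $b\in\mathbb R^2$, set
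$$\mathcal T(Z)=\mathbb E\,\Phi(a(Z)-b)-\mathbb E\,\Phi(a(Z^{[4]})-b).$$
We evaluate $\mathcal T$ first for infinitely divisible vectors and then for Gaussian mixtures.

**Proposition 3.3.** *Let $Z$ be symmetric and infinitely divisible, with Lévy measure $\Pi$, and suppose that $\mathbb P(\|a(Z)-b\|>\eta)\le\eta$. Let $U$ be obtained from $Z$ by deleting the jumps of norm $>1$. Let $\Gamma$ be the covariance of $U$, and let $\delta=\int\min(1,\|z\|^4)\,\Pi(dz)$. As $\eta\to0$, we have $\delta=o(1)$, $\|\Gamma\|=o(1)$, and, for a fixed test function,*
$$\mathcal T(Z)=\int\big[\Phi(a(z))-4\Phi(a(z)/4)\big]\,\Pi(dz)+o(1)\,\delta. \tag{4}$$
*These estimates are uniform in $Z$, in $b$ and in the dimensions.*

**Proof.** Put $b_0=b_1+b_2$. By (1),
$$\mathbb E\big[(\|Z\|^2-b_0)^2\mid\mathcal J\big]=(\operatorname{tr}\widehat\Gamma-b_0)^2+2\Big(\|\widehat\Gamma\|^2-\sum_l\|y_l\|^4\Big),$$
and both terms are nonnegative. By (H), applied conditionally on $\mathcal J$, this quantity is at most $16\eta^2$ with probability at least $1-C\eta$. Hence, for $0\le s\le1$,
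$$\int\big(1-\cos(s\|z\|^2)\big)\,\Pi(dz)=-\log\big|\mathbb Ee^{is\operatorname{tr}\widehat\Gamma}\big|\le C\eta .$$
Integration in $s$ gives $\delta\le C\eta$.

A jump of norm $>1$ occurs with probability at most $\delta$, and the sum of $\|y_l\|^4$ over the other jumps has mean at most $\delta$. The bound on the second term and (2) therefore give $\|\Gamma\|=o(1)$. By (2) again, the coordinates of $a(U)$ have variance $o(1)$, so that $\mathbb Ea(U)=b+o(1)$.

For $0\le s\le1$, let the Lévy exponent of $U_s$ be $s$ times that of $U$ plus $1-s$ times that of $U^{[4]}$. Then $U_s$ has covariance $\Gamma$, and its Lévy measure has fourth moment at most $\delta$. For fixed $z$, put
$$R=a(U_s)-b,\qquad w=2\big(\langle U_{s,1},z_1\rangle,\langle U_{s,2},z_2\rangle\big),\qquad a=a(z).$$
We have
$$\mathbb E\|R\|^2=o(1),\qquad \mathbb E\|w\|^4\le C(\|\Gamma\|^2+\delta)\|z\|^4=o(1)\|a\|^2. \tag{5}$$
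Let $f(x)=\Phi(R+xw+x^2a)$. Subtracting the generators of the two Lévy processes gives
$$\frac d{ds}\mathbb E\,\Phi(a(U_s)-b)=\frac12\int_{\|z\|\le1}\mathbb E\big[f(1)-4f(\tfrac12)+6f(0)-4f(-\tfrac12)+f(-1)\big]\,\Pi(dz).$$
The bracket is $\frac1{16}$ times a fixed weighted average over $[-1,1]$ of
$$f''''(x)=12\nabla^2\Phi[a,a]+12\nabla^3\Phi[a,q,q]+\nabla^4\Phi[q,q,q,q],\qquad q=w+2xa.$$
Replacing $R$ and $w$ by $0$ thus changes the bracket by at most
$$C\big(\|a\|^2(\|R\|+\|w\|)+\|a\|\|w\|^2+\|w\|^4\big).$$
By (5), this has mean $o(1)\|z\|^4$. After the replacement, the bracket equals $2\Phi(a)-8\Phi(a/4)$. This proves (4) for $U$.

We now restore the large jumps. Two or more of them occur with probability $O(\delta^2)$. Moreover,
$$\mathbb E\,\Phi(a(U_s+z)-b)=\Phi(a(z))+o(1)$$
uniformly in $z$. This follows from (5), using the Lipschitz property of $\Phi$ for bounded $z$ and its constancy on a half-plane for large $z$. The large jumps of $Z$ therefore add $\int_{\|z\|>1}\Phi(a(z))\,\Pi(dz)+o(1)\delta$. Those of $Z^{[4]}$ are half as large and four times as frequent, and (4) follows. $\square$

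**Proposition 3.4.** *Let $Z$ be conditionally centered Gaussian with random covariance $\Gamma_0+\Delta$, where $\Gamma_0$ is deterministic, $\|\Gamma_0\|\le1$ and $\mathbb E\Delta=0$. Put $u=(\operatorname{tr}\Delta_{11},\operatorname{tr}\Delta_{22})$, $\vartheta=\|u\|+\|\Delta\|$ and $b=\mathbb Ea(Z)$. Then*
$$\Big|\mathcal T(Z)-\tfrac38\,\mathbb E\,\nabla^2\Phi(0)[u,u]\Big|\le C_\Phi\,\mathbb E\big[\|\Delta\|^2+\|\Gamma_0\|\vartheta^2+\vartheta^3+\vartheta^4\big],$$
*where $C_\Phi$ depends only on bounds for the first four derivatives of $\Phi$.*

**Proof.** Fix $\Delta$ and let $F(z)=\Phi(a(z)-b)$. Let $\Psi(s)$ be the mean of $F$ under $N(0,\Gamma_s)$, where $\Gamma_s=\Gamma_0+s\Delta$. With $\mathcal A=\frac12\langle\Delta,\nabla^2\rangle$, the derivatives $\Psi'$ and $\Psi''$ are the means of $\mathcal AF$ and $\mathcal A^2F$. Writing $q_{ij}=\langle z_i,\Delta_{ij}z_j\rangle$ for $i,j\in\{1,2\}$, we have
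$$\mathcal AF=\nabla\Phi[u]+2\sum_{i,j} q_{ij}\,\partial_i\partial_j\Phi,$$
$$\mathcal A^2F=\nabla^2\Phi[u,u]+O\Big(\|u\|\|q\|+\|q\|^2+\|\Delta\|^2+\sum_{i,j}\|\Delta_{ij}z_j\|^2\Big).$$
Under $N(0,\Gamma_s)$,
$$\mathbb E\|q\|^2\le C\|\Gamma_s\|^2\|\Delta\|^2,\qquad \mathbb E\|\Delta_{ij}z_j\|^2\le\|\Gamma_s\|\|\Delta\|^2,\qquad \mathbb E\|a-b\|\le\|u\|+C\|\Gamma_s\|.$$
Since $\|\Gamma_s\|\le\|\Gamma_0\|+\vartheta$, Taylor's formula gives $\Psi(1)=\Psi(0)+\Psi'(0)+\frac12\nabla^2\Phi(0)[u,u]$ up to the stated error. The term $\Psi'(0)$ is linear in $\Delta$, so its mean is zero.

For $Z^{[4]}$, the matrix $\Delta$ is replaced by the average of four copies. This divides the mean of the quadratic term by four. By convexity, it does not increase the error bound. $\square$

The next proposition contains the obstruction to infinite divisibility.

**Proposition 3.5.** *For each $M\ge1$ there is $c_0>0$ with the following property. Let $0<t\le1$, and let $P$ be the distribution of random matrices $(Z_1,Z_2,V)$, where $Z=(Z_1,Z_2)$ is as in Proposition 3.4. Let $W=Z_1Z_2^*$, let $W'$ be an independent copy of $W$, and put $S_0=\langle V,W-W'\rangle$. Suppose that*
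$$\mathbb E\vartheta^4\le Mt^2,\qquad \mathbb E\,u_1u_2\le c_0t,\qquad \mathbb E\|\Delta\|^2\le c_0t, \tag{6}$$
$$\mathbb E\|V\|^2\le M,\qquad \mathbb ES_0^2\le M,\qquad \mathbb ES_0\ge\sqrt t/M. \tag{7}$$
*Then $\mathrm{TV}(P,Q)\ge c_0t$ for every infinitely divisible $Q$ which is invariant under $(z,v)\mapsto(-z,v)$.*

**Proof.** In this proof, constants may depend on $M$. We choose $\kappa\le1$ small, then $\eta\le\kappa$ small, and we set $c_0=\kappa\eta^2$. Suppose that $\mathrm{TV}(P,Q)<c_0t$. Under both distributions, replace $Z$ by $\sqrt\eta\,Z$.

We first construct a test function. Let $\Phi_0$ be $x_1x_2+\kappa(x_1+x_2)^2$ times a fixed smooth compactly supported cutoff, equal to $1$ on the unit disc. Let $\varphi$ be smooth, equal to $-x$ on $[-\frac14,\frac14]$, convex on $[0,\infty)$, and constant on each of $(-\infty,-1]$ and $[\frac12,\infty)$. The function $\varphi(x)-4\varphi(x/4)$ is nonnegative for $x\ge0$ and at least $\frac12$ for $x\ge1$. For a large absolute constant $C_1$, the test function $\Phi=\Phi_0+C_1\varphi(x_1+x_2)$ therefore satisfies, on $[0,\infty)^2$,
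$$\Phi(x)-4\Phi(x/4)\ge\begin{cases}\frac34\big(x_1x_2+\kappa(x_1+x_2)^2\big)&\text{if }x_1+x_2\le1,\\ 1&\text{otherwise.}\end{cases}$$
Also, $\nabla^2\Phi(0)[u,u]=2u_1u_2+2\kappa(u_1+u_2)^2$.

Take $b=\mathbb E_Pa(Z)$. By Proposition 3.4 and (6), $\mathcal T(Z)\le C\kappa\eta^2t$ under $P$. The values of $\mathcal T$ under $P$ and $Q$ differ by $O(c_0t)$, so the same bound holds under $Q$.

We have $\mathbb E_P\|a(Z)-b\|^2\le C\eta^2$, so Proposition 3.3 applies under $Q$, with $\sqrt\eta$ in place of $\eta$. For small $\eta$, the error in (4) is at most $\kappa\delta/4$. We obtain
$$\delta_{12}:=\int_{\|z\|\le1}\|z_1\|^2\|z_2\|^2\,\Pi(dz)\le C\kappa\eta^2t,\qquad \delta\le C\eta^2t. \tag{8}$$

Let $Q_0$ be obtained from $Q$ by deleting all jumps $(z,v)$ with $\|z\|>1$. Then $\mathrm{TV}(P,Q_0)\le C\eta^2t$. Put
$$\ell=2M^2/\sqrt t,\qquad g=V\mathbf 1_{\|V\|\le\ell},\qquad S=\langle g,W-W'\rangle.$$
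By (7) and the Cauchy–Schwarz inequality,
$$\mathbb E_PS\ge\frac{\eta\sqrt t}{2M},\qquad \mathbb E_PS^2\le M\eta^2. \tag{9}$$

Under $Q_0$, we have $\mathbb E\|g\|^2\le M+C\ell^2\eta^2t\le C$. The matrix $g$ is $\mathcal J$-measurable, and $\mathbb E[W\mid\mathcal J]$ is a constant plus $\sum_l y_{l,1}y_{l,2}^*$. Thus
$$\mathbb E\big\|\mathbb E[W\mid\mathcal J]-\mathbb EW\big\|^2=\int_{\|z\|\le1}\|z_1z_2^*\|^2\,\Pi(dz)\le\delta_{12},$$
and (8) gives $|\mathbb E_{Q_0}S|\le C\sqrt\kappa\,\eta\sqrt t$.

The quadratic form $z\mapsto\langle g,z_1z_2^*\rangle$ has operator norm at most $\|g\|$. By (1) and (2),
$$\mathbb E_{Q_0}S^2\le C(\|\Gamma\|^2+\ell^2\delta)=o(1)\qquad(\eta\to0).$$
Consequently,
$$|\mathbb E_PS-\mathbb E_{Q_0}S|\le C\sqrt{\mathrm{TV}(P,Q_0)\,\big(\mathbb E_PS^2+\mathbb E_{Q_0}S^2\big)}=o(1)\,\eta\sqrt t .$$
With (9), this gives $1/(2M)\le C\sqrt\kappa+o(1)$, which is false for small $\kappa$ and $\eta$. $\square$

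**Proof of Theorem 3.1 i).** If $\lambda_j\ge\rho_j$ for all $j$, then $\tau(v)\ge\tau(\lambda)/2$. Otherwise some $v_j<r$, and then $\tau(v)>1$. It is therefore enough to prove the bound with $\tau=\tau(v)$. Note that $v_2\le(K+1)v_1$.

*Reduction.* Let $r>3$, and fix a maximizing $d$ in the definition of $\tau$. Delete from $X$ one index other than $1$, $2$ and an index of a largest term in the corresponding sum. Using $\max(1,d-1)$ in place of $d$, we see that the new value of $\tau$ is at least a quarter of the old one. Deletion does not increase $\mathcal D$. Repeating it, we may assume either that $\tau\le1$ and $r>r_0$, or that $r\le r_0$. Here $r_0=r_0(K)\geq3$ is chosen below.

*The case $\tau\le1$, $r>r_0$.* Taking $d=1$ in the definition of $\tau$ gives
$$\sum_j v_j^{-2}\le\frac{\tau^2}{r^2},\qquad \sum_j v_j^{-1}\le\frac\tau{\sqrt r},\qquad \frac r{\min_j v_j}\le\tau\le1. \tag{10}$$
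Let $d$ be maximizing, and put $h=\max(1,d-1)$. Consider the following choices of three sets of indices, the last one only when $d=1$.

| | $J$ | $O$ | $L$ |
|---|---|---|---|
| (a) | $h<j\le r/2$ | $k\le h$ | $l>r/2$ |
| (b) | $r/2<j\le r-h$ | $k>r-h$ | $l\le r/2$ |
| (c) | $\{r\}$ | $\{r\}$ | $l\le r/2$ |

In each case $|O|=h$ and $m=|L|\ge r/3$. Put
$$\varrho=\Big(\sum_{j\in J}v_j^{-2}\Big)^{1/2},\qquad t=m\sqrt h\,\varrho .$$
The sets $J$ cover $\{d,\dots,r+1-d\}$, except possibly the index $1$, whose term is controlled by that of the index $2$. So one of the choices satisfies $c_K\tau\le t\le\tau$. Fix it.

Let $\alpha_j=1/(\varrho v_j)$ on $J$ and $\alpha_k=h^{-1/2}$ on $O$. Both are unit vectors. For $j\in J$, $k\in O$ and $l\in L$, define
$$(Z_1)_{jl}=m^{-1/4}\sqrt{\alpha_j}\,Y_{jl},\qquad (Z_2)_{kl}=m^{-1/4}\sqrt{\alpha_k}\,Y_{kl},\qquad V_{jk}=\alpha_j\alpha_kY_{jk}.$$
This is an affine image of $X$. Changing the signs of the indices in $L$ shows that $(-Z,V)$ has the same distribution as $(Z,V)$.

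Given an infinitely divisible approximation of $(Z,V)$, take two independent copies of it and form $(Z-Z',V+V')/\sqrt2$. The result is infinitely divisible and invariant under $(z,v)\mapsto(-z,v)$. It approximates $(Z,V)^{[2]}$ with at most twice the error. So it suffices to check (6) and (7) for $(Z,V)^{[2]}$. We write the estimates for $(Z,V)$. They also hold for $(Z,V)^{[2]}$, for which $\Delta$ is averaged over two copies and the cumulants of order $n$ are multiplied by $2^{1-n/2}$.

We begin with (6), using Proposition 2.1 iii). In case (a), the conditional covariance of $Z$ is
$$\frac1{2\sqrt m}\big(\alpha^{1/2}(I+H)\alpha^{1/2}\big)\otimes I_m,$$
where $\alpha$ is viewed as a diagonal matrix and $H$ is restricted to $J\cup O$. Thus $\|\Gamma_0\|\le1$. The variables
$$u_1=\frac{\sqrt m}2\sum_{j\in J}\alpha_jH_{jj},\qquad u_2=\frac{\sqrt m}2\sum_{k\in O}\alpha_kH_{kk}$$
are independent sums of independent centered terms. Hence $\mathbb Eu_1u_2=0$ and $\|u\|_4^2\le Cm/\min_j v_j\le C\tau$. By Minkowski's inequality and (10),
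$$\|\Delta\|_4^2\le C\Big(\sum_i\alpha_i\Big)\Big(\sum_i\frac{\alpha_i}{v_i}\Big)\le\frac{C\tau}{\sqrt r}.$$

In cases (b) and (c), the conditional covariance is $\frac1{2\sqrt m}A\otimes(I+H)$, with $H$ restricted to $L$. Here $A=\operatorname{diag}(\alpha)$ in (b), and $A$ is the $2\times2$ matrix of ones in (c). Thus $\|\Gamma_0\|\le1$ and $\vartheta\le C(|\operatorname{tr}H|+\|H\|/\sqrt m)$, so that
$$\|\vartheta\|_4^2\le C\sum_{l\in L}v_l^{-1}. \tag{11}$$
The right side is at most $C\tau/\sqrt r$. In all cases, the first condition of (6) holds with $M=M(K)$. The other two hold once $r_0$ is large enough.

We turn to (7). Clearly $\mathbb E\|V\|^2\le C$. Moreover,
$$\langle V,W-\mathbb EW\rangle=\sum_{j,k,l}c_j\,Y_{jk}\,(Y_{jl}Y_{kl}-\mathbb EY_{jl}Y_{kl}),\qquad c_j=m^{-1/2}h^{-3/4}\alpha_j^{3/2},$$
and
$$\sum_{j,k,l}c_jv_j^{-1/2}=\sqrt t,\qquad \sum_{j,k,l}c_j^2\le1 .$$
In each triangle $\{j,k,l\}$, the middle vertex is $j$. Proposition 2.1 ii) thus gives $\mathbb ES_0\ge c\sqrt t$.

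Expand the mean of the product of two terms of this sum into cumulants. Call the edge of a triangle which avoids its least vertex the *upper edge*. There are two kinds of partitions of the six edges.

1. The two upper edges do not form a block by themselves. Then each lies in a block which meets the lowest of the three index sets. By Proposition 2.1 i), the partition contributes $O((v_jv_{j'})^{-1/2})$.
2. The two upper edges form a block. Then they coincide, and the other four edges contribute a covariance. It is $O(1)$ if the triangles are equal. Otherwise it is a fourth cumulant, hence $O(1/\min_j v_j)$.

A triangle shares its upper edge with at most $r$ others. Hence
$$\mathbb E\langle V,W-\mathbb EW\rangle^2\le Ct+C\Big(1+\frac r{\min_j v_j}\Big)\le C.$$
In the same way, $\operatorname{Var}W_{jk}\le C(1+m/\min_j v_j)\le C$. The entries of $V$ are uncorrelated and independent of $W'$, so $\mathbb E\langle V,W'-\mathbb EW\rangle^2\le C$. This proves (7), and Proposition 3.5 gives $\mathcal D\ge c_K\tau$.

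*The case $r\le r_0$.* Choose $j\ge2$ which minimizes $p=v_j$. Then $\tau\le C_K/p$ and $v_1\ge p/(K+1)$. We must show that $\mathcal D\ge c_K/p$.

Suppose first that $v_1\ge C_2p$, with $C_2$ a large absolute constant. Apply (c) to the submatrix indexed by $\{1,j\}$, with $t=1/p$. Condition (6) follows from (11), and (7) holds as above.

Suppose now that $v_1<C_2p$, so that $\lambda_1=v_1$ is comparable to $p$. Let $P$ be the distribution of $(X_{11},X_{jj},2X_{1j})$. By (3), its cumulant function at $(\theta_1,\theta_2,\theta_3)$ is
$$\frac{\lambda_1w}{1-w}+(\text{a function of }\theta_2),\qquad w=\theta_1+\frac{\theta_3^2}{1-\theta_2}.$$
The fourth cumulants with indices $1122$, $1233$ and $3333$ are therefore $0$, $4\lambda_1$ and $24\lambda_1$. Consider the even trigonometric polynomial
$$f(x)=(4\sin x_1\sin x_2-\sin^2x_3)^2=\sum_nf_n\cos\langle n,x\rangle,$$
which vanishes to order four at $0$. For an infinitely divisible $Q$ with Lévy measure $\Pi$, the Lévy–Khintchine formula gives
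$$\sum_nf_n\log|\widehat Q(sn)|=\int f(sx)\,\Pi(dx)\ge0 .$$
For $P$, Taylor expansion shows that the same sum is
$$(16\cdot0-8\cdot4\lambda_1+24\lambda_1)s^4+O(ps^6)=-8\lambda_1s^4+O(ps^6).$$
Take $s$ to be a sufficiently small multiple of $p^{-1/2}$. Then this sum is at most $-c_K/p$, and all the $|\widehat P(sn)|$ are at least $\frac12$. Since $|\widehat P-\widehat Q|\le2\,\mathrm{TV}(P,Q)$, we get $\mathrm{TV}(P,Q)\ge c_K/p$. $\square$

### 3.2 The upper bound

We first treat a general quadratic perturbation of a Gaussian vector.

**Proposition 3.6.** *Let $G$ be standard Gaussian in a Euclidean space $\mathcal H$, and let $B:\mathcal H\times\mathcal H\to\mathcal H$ be symmetric and bilinear. Put $B_x=B(x,\cdot)$ and $\beta^2=\mathbb E\|B_GB_G^*\|^2$. Let $\Pi$ be a finite measure with compact support such that, for all $\theta$,*
$$\int\langle\theta,y\rangle^2\,\Pi(dy)\le\|\theta\|^2,\qquad \int\langle\theta,y\rangle^3\,\Pi(dy)=12\sqrt2\,\langle\theta,B(\theta,\theta)\rangle. \tag{12}$$
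*Then*
$$\mathcal D\big(G+B(G,G)\big)\le C\beta+C\sum_{n\ge4}\frac1{\sqrt{n!}}\Big\|\int y^{\otimes n}\,\Pi(dy)\Big\|. \tag{13}$$

**Proof.** We may assume $\beta\le1$. Let $\phi$ be smooth with bounded derivatives and $|\phi|\le1$. Let $(e_a)$ be an orthonormal basis of $\mathcal H$, and put $b_0=\mathbb EB(G,G)$.

*Step 1: producing an independent Gaussian summand.* Let $W_s$ be a Brownian motion independent of $G$. Put $x=G+W_s$ and
$$F_s=G+B(x,x)-(1+s)b_0,\qquad\text{so that}\qquad dF_s=2B_x\,dW_s.$$
We show that $\mathrm{TV}(F_0,F_1)\le C\beta$.

The Schatten norm $N(x)=\|B_xB_x^*\|^{1/2}$ is a seminorm in $x$ and dominates the operator norm of $B_x$. Let $\chi\in[0,1]$ be a fixed smooth function of $N(G)^4$, equal to $1$ for $N(G)\le\frac1{16}$ and to $0$ for $N(G)\ge\frac18$. Stop $W$ when $N(W_s)$ reaches $\frac18$. By the inequalities of Markov and Doob, the cutoff and the stopping cost $O(\beta^2)$. By Itô's formula, it remains to bound
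$$\mathbb E_G\big\langle\nabla^2\phi(F_s),\ \chi B_xB_x^*\big\rangle \tag{14}$$
when $N(W_s)\le\frac18$.

The Jacobian of $G\mapsto F_s$ is $I+2B_x$. On the support of $\chi$, its inverse has operator norm at most $2$. For a vector field $f$ supported there, integration by parts gives
$$\mathbb E_G\langle\nabla\phi(F_s),f\rangle=\mathbb E_G\,\phi(F_s)\,\partial^*w,\qquad w=(I+2B_x)^{-1}f.$$
Differentiating the equation for $w$, we get
$$(I+2B_x)\partial_aw=\partial_af-2B(e_a,w),$$
$$(I+2B_x)\partial_a\partial_bw=\partial_a\partial_bf-2B(e_a,\partial_bw)-2B(e_b,\partial_aw).$$
For a fixed vector $y$, we have $\sum_a\|B(e_a,y)\|^2=\mathbb E\|B_Gy\|^2\le\beta\|y\|^2$. So $f\mapsto w$ is bounded in $W^{1,2}$ and in $W^{2,2}$.

Two integrations by parts and (D) now bound (14) by $C\|\chi B_xB_x^*\|_{W^{2,2}}$. Both $N(G)^4$ and $B_xB_x^*$ are Gaussian polynomials of degree at most four, with $L^1$ norms at most $\beta^2$ and $2\beta$. By (H) and Hölder's inequality, the mean of this Sobolev norm over $W_s$ is at most $C\beta$, as required.

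*Step 2: replacing the quadratic term by jumps.* Put $\widetilde B=2\sqrt2B$ and $q(x)=\widetilde B(x,x)-2\sqrt2\,b_0$. The vectors $G'=(G+W_1)/\sqrt2$ and $G''=(G-W_1)/\sqrt2$ are independent standard Gaussian, and
$$\sqrt2F_1=G''+G'+q(G').$$
Let $\psi(x)=\mathbb E\phi(x+G'')$. By (12), there is a centered Lévy process $\Lambda_s$, independent of the preceding variables, with Lévy measure $\Pi$ and covariance $sI$. We compare $\sqrt2F_1$ with the infinitely divisible vector $G''+\Lambda_1$.

Set $\Xi_s=\sqrt s\,G'+q(G')+\Lambda_{1-s}$. Two Gaussian integrations by parts give
$$\frac{\mathbb E\langle\nabla\psi(\Xi_s),G'\rangle}{2\sqrt s}=\mathbb E\Big[\tfrac12\operatorname{tr}\nabla^2\psi+\sum_{a,b}\nabla^3\psi[e_a,e_b,\widetilde B(e_a,e_b)]+\frac2{\sqrt s}\Big\langle\nabla^3\psi,\sum_ae_a\otimes\widetilde B_{e_a}\widetilde B_{G'}^*\Big\rangle\Big].$$
By (12), the first two terms are the terms of order two and three of the generator of $\Lambda$. They cancel in $\frac d{ds}\mathbb E\psi(\Xi_s)$. By (S), the terms of higher order of the generator are bounded by the series in (13).

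The tensor in the last term has mean squared norm $\mathbb E\|\widetilde B_{G''}\widetilde B_{G'}^*\|^2$. This is at most $C\beta^2$, by Hölder's inequality for Schatten norms. So the last term is $O(\beta/\sqrt s)$, which is integrable on $[0,1]$.

Finally, $\Xi_0=q(G')+\Lambda_1$. Apply Itô's formula to the martingale $\widetilde B(W_s,W_s)-2\sqrt2\,sb_0$, whose value at $s=1$ is distributed as $q(G')$. With (S), this gives $|\mathbb E\psi(\Xi_0)-\mathbb E\psi(\Lambda_1)|\le C\beta$. $\square$

**Proof of Theorem 3.1 ii).** We may assume that $\bar\tau=\bar\tau(\lambda)$ is smaller than a suitable absolute constant. Since $\pi_j\le d_j$, we have $r\sum_j\lambda_j^{-1}\le\bar\tau$.

*Reduction to Proposition 3.6.* On $(0,\infty)$, the density of $T_{jj}$ is $2\sqrt{\lambda_j}\,e^{-\lambda_j-x^2}I_1(2\sqrt{\lambda_j}\,x)$; this is the rank one Bessel formula of [7]. Recall that $I_1(z)=e^z(2\pi z)^{-1/2}(1+O(1/z))$ (see Lebedev [9], Section 5.11). With $y=x-\sqrt{\lambda_j}$ and $|y|\le\sqrt{\lambda_j}/2$, the density is therefore
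$$\pi^{-1/2}e^{-y^2}\Big(1-\frac y{2\sqrt{\lambda_j}}+O\Big(\frac{1+y^2}{\lambda_j}\Big)\Big).$$
The density of $N(s_j,\frac12)$, where $s_j=\sqrt{\lambda_j}-1/(4\sqrt{\lambda_j})$, has the same expansion. So the two distributions are at distance $O(1/\lambda_j)$.

At a total cost $C\bar\tau$, we may thus replace $T$ by $\operatorname{diag}(s_j)+G/\sqrt2$, where $G$ is standard Gaussian in the space $\mathcal H$ of lower triangular matrices. After translating and rescaling its entries, $TT^*$ becomes $G+B(G,G)$, where
$$B(x,x)_{kj}=\gamma_{kj}\sum_{i\le j}x_{ki}x_{ji}\quad(k\ge j),\qquad \gamma_{kj}=\frac1{(1+\mathbf 1_{k=j})\sqrt2\,s_j}\le\lambda_j^{-1/2}.$$

*The cells.* Divide each zone $\{2^l\le d_j<2^{l+1}\}$ into *cells* $S=\{2^n\le\pi_j<2^{n+1}\}$. Put
$$\lambda_S=\min_{j\in S}\lambda_j,\qquad t_S=\frac{r\sqrt{2^l|S|}}{\lambda_S}.$$
The indices of the zone with $2^{n-1}<\pi_j\le2^n$ have $\lambda_j\le\lambda_S$, so they contribute at least $ct_S$ to $\bar\tau$. Also, $|S|\le2^n\le2^l$. Hence
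$$\sum_St_S\le C\bar\tau,\qquad \sum_S\sqrt{|S|}\le C\sqrt r. \tag{15}$$

*The estimate of $\beta$.* The operator $2B_G$ is the sum of the maps $y\mapsto(\gamma_{kj}(Gy^*)_{kj})$ and $y\mapsto(\gamma_{kj}(yG^*)_{kj})$. Replacing $\gamma_{kj}$ by $\lambda_j^{-1/2}$ can only increase their Schatten norms. The first map is then the direct sum over $j$ of the matrices $\lambda_j^{-1/2}(G_{ki})_{k\ge j\ge i}$. The second is the direct sum over $k$ of the triangular matrices $(\lambda_j^{-1/2}G_{ji})_{i\le j\le k}$.

For a matrix $A$ with independent centered Gaussian entries of variances $\omega_{ab}$,
$$\mathbb E\|AA^*\|^2\le2\sum_a\Big(\sum_b\omega_{ab}\Big)^2+\sum_b\Big(\sum_a\omega_{ab}\Big)^2.$$
Applying this to each block and using the Cauchy–Schwarz inequality, we get
$$\beta^2\le Cr\sum_j\frac{j(r+1-j)}{\lambda_j^2}\le C\sum_St_S^2\le C\bar\tau^2.$$

*The Lévy measure.* Fix a cell $S$, and put
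$$n_1=\max S,\qquad n_2=|S|,\qquad n_3=r+1-\min S,\qquad q_S=\frac{n_1n_2n_3}r,\qquad N_S=\frac{\lambda_S\sqrt{q_S}}r.$$
Then $q_S\le2^{l+1}|S|$. Take independent signs $\xi_i,\zeta_j,\eta_k$, and define three elements of $\mathcal H$ by their nonzero entries:
$$A^{(1)}_{kj}=\sqrt{\lambda_S}\,\gamma_{kj}\zeta_j\eta_k\qquad(j\in S,\ k\ge j),$$
$$A^{(2)}_{ki}=\xi_i\eta_k\qquad(i\le n_1,\ k\ge\min S,\ k\ge i),$$
$$A^{(3)}_{ji}=\xi_i\zeta_j\qquad(j\in S,\ i\le j).$$
Let $A_S=\sum_{\nu=1}^3(n_\nu/r)^{1/4}A^{(\nu)}$. All the displayed entries are uncorrelated and have modulus at most $1$, and $A^{(\nu)}$ has at most $n_1n_2n_3/n_\nu$ of them. So the covariance $\Gamma_S$ of $A_S$ is diagonal, and $\|\Gamma_S\|\le3\sqrt{q_S}$.

As $S$ varies, the matrices $A^{(1)}$ have disjoint supports, and so do the matrices $A^{(3)}$. With (15), this gives $\sum_S\Gamma_S\le CI$.

In the third moment of $A_S$, only the products with one factor from each $A^{(\nu)}$ have nonzero mean. Therefore
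$$\mathbb E\langle\theta,A_S\rangle^3=6\sqrt{N_S}\sum_{j\in S}\ \sum_{i\le j\le k}\gamma_{kj}\theta_{ji}\theta_{ki}\theta_{kj}.$$
Let $\Pi_S$ be $2\sqrt2\,a_0^{-3}N_S$ times the distribution of $a_0A_S/\sqrt{N_S}$, and let $\Pi=\sum_S\Pi_S$. The third moment of $\Pi$ is the one required in (12). Its second moment is $2\sqrt2\,a_0^{-1}\sum_S\Gamma_S$, which is at most $I$ for a large absolute constant $a_0$.

It remains to bound the series in (13). Let $A_S'$ be an independent copy of $A_S$. The square of each entry of $A_S'$ is at most three times its variance. So, given $A_S'$, the product $\langle A_S,A_S'\rangle$ is a polynomial of degree two in signs, with second moment at most $3\|\Gamma_S\|^2$. By (H),
$$\mathbb E|\langle A_S,A_S'\rangle|^n\le(Cn\sqrt{q_S})^n.$$
Since $\|\int y^{\otimes n}\,\Pi_S(dy)\|^2=\iint\langle y,y'\rangle^n\,\Pi_S(dy)\,\Pi_S(dy')$, it follows that
$$\frac1{\sqrt{n!}}\Big\|\int y^{\otimes n}\,\Pi_S(dy)\Big\|\le CN_S\Big(\frac{C\sqrt{q_S}}{N_S}\Big)^{n/2}.$$
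The ratio $\sqrt{q_S}/N_S=r/\lambda_S\le\bar\tau$ is small. The sum over $n\ge4$ is therefore at most $Cq_S/N_S\le Ct_S$. Summing over the cells and using (15) and Proposition 3.6, we obtain $\mathcal D(\mu_\lambda)\le C\bar\tau$. $\square$
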